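# Clustering with Split and Merge Requests, One Cluster at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan and Blum showed that a clustering whose $k$ clusters all belong to a class $C$ can be found from $O(k^3\log|C|)$ split and merge requests, and Awasthi and Zadeh reduced this to $k\log_2|C|$. We show that the latter bound holds cluster by cluster. We give an algorithm under which each target cluster in $C$ is involved in at most $\log_2|C|$ requests, however many other clusters there are and whether or not they belong to $C$. This is exactly optimal, and a variant tolerates any amount of false feedback about the other clusters. When all the clusters belong to $C$, a different setting of the algorithm lowers the total to $0.663\,k\log_2(|C|/k)$. We prove that this constant cannot be reduced below $0.619$.

## 1 Introduction

In the model of Balcan and Blum [3], an algorithm tries to discover the partition of a dataset that a user has in mind. It repeatedly displays a clustering, and a dissatisfied user answers in one of two ways:

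**Split:** The user points to a displayed cluster that meets more than one target cluster.

**Merge:** The user points to two displayed clusters whose union lies inside one target cluster.

The main theorem of [3] says that few requests suffice if every target cluster belongs to a known class $C$. This theorem and its later improvements treat the target as a single object. They need a description of every cluster, and they bound only the total amount of feedback. Yet an archive of documents may have thousands of topics, of which only some have simple descriptions and only a few matter to a given user. We would like the effort spent on a simple topic to depend on that topic alone.

A small example suggests how to achieve this. Suppose we must decide whether to display two points together. We let a concept vote "together" if it contains both, vote "apart" if it contains exactly one, and abstain otherwise. A concept that is a target cluster is right whenever it votes, whatever the rest of the target looks like. We follow the weighted majority. If the user objects, we delete the majority and double the weights of the minority. The total weight does not grow, so a target cluster can be doubled only $\log_2|C|$ times. We will see that such votes can be assembled into a whole clustering, in such a way that every possible request overturns one of them.

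Our results are as follows. Here $m$ is the number of points, $k$ is the number of target clusters, $N=|C|$, and $\lg=\log_2$.

1. For an arbitrary target, each target cluster that belongs to $C$ is involved in at most $\lfloor\lg N\rfloor$ requests (Theorem 1). No smaller bound is possible (Theorem 4). In contrast, every algorithm that halves the version space can be forced to spend $\Omega(k\log N)$ requests on a single cluster (Theorem 6).
2. If at most a fraction $\varphi<1/2$ of the requests involving a cluster are false, the bound for that cluster becomes $\lg N/(1-H(\varphi))$, where $H$ is the binary entropy. All other requests may be arbitrary (Theorem 2).
3. If all target clusters belong to $C$, then $0.663\,k\lg(N/k)$ requests suffice in total, with $O(\log N)$ for each cluster (Theorem 3).
4. Some classes require $0.619\,k\lg N$ requests (Theorem 5). So the best constant in the general theorem is determined to within $8\%$.

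The algorithms in these theorems compute each proposal with $O(m^2N)$ arithmetic operations.

### 1.1 Related work and motivation

The $O(k^3\log N)$ bound of [3, Theorem 6] is proved by discarding a $1/k^2$ fraction of the candidate clusterings at each step. The work closest to ours is that of Awasthi and Zadeh [2], who discard half of the candidates and so obtain $k\lg N$. Emamjomeh-Zadeh and Kempe [6] recover $O(k\log N)$ in a general framework that also tolerates random errors.

The halving analysis can be sharpened by counting candidates more carefully. Kane and Tao [9] and Ivanisvili [8] show that a set has at most $N^{k/p_k}$ partitions into $k$ members of a family of size $N$, where $p_k=\log_k\big(k^k/(k-1)^{k-1}\big)$, and that this exponent is sharp. The resulting constant $1/p_k$ exceeds $0.663$ for $k\ge7$ and tends to $1$. Better counting therefore cannot give our third result.

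Lelkes and Reyzin [10] give efficient algorithms for linear classes and cryptographic lower bounds for others. Awasthi, Balcan and Voevodski [1] study algorithms that edit only the clusters named in a request, under stability assumptions on the data. Our algorithms may rearrange the entire proposal and make no such assumptions.

Our weight updates come from online learning. Voters that may abstain are the *specialists* of Blum [4] and Freund et al. [7], which Blum and Lykouris [5] use to obtain guarantees for each of many subgroups. The additive threshold and the style of analysis in Section 4 go back to Littlestone's Winnow [11]. The treatment of errors follows Weighted Majority [12], and the factor $1/(1-H(\varphi))$ also appears in [6]. Displaying clusters that win a vote while their pairwise unions do not is the idea of [2], where the voters are whole clusterings. Our contribution is to let individual concepts vote as specialists, to exploit the fact that a split is informative about at least two target clusters, and to prove the lower bounds.

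## 2 Notation and Definitions

Let $S$ be a set of $m$ points. We regard $C$ as a family of $N$ subsets of $S$. The *target* $T$ is a partition of $S$ into $k$ nonempty clusters. In the *standard model* of [3], $T\subseteq C$. In their *extended model*, one cluster of $T$, the default cluster, need not belong to $C$. Unless we name one of these models, $T$ is arbitrary.

A set is *pure* if it lies inside one target cluster. The *region* of the request split$(h)$ is $h$, and the region of merge$(h,h')$ is $h\cup h'$. A split is *valid* if its region is not pure, and a merge is valid if its region is pure. Except in Section 3.2, the user answers each incorrect proposal with one valid request, chosen adversarially. Algorithms are deterministic, and we count the requests received before $T$ is proposed. Our algorithms always propose partitions of $S$.

A request *touches* a set $A$ if its region meets $A$. We write $n(A)$ for the number of requests so far that touch $A$. Suppose $A$ is touched by a request with region $B$. Then $A$ *agrees* with the request if it is a merge and $B\subseteq A$, or if it is a split and $B\not\subseteq A$. Otherwise $A$ *disagrees*. We use two facts.

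**(F1)** A target cluster touched by a request agrees with it if and only if the request is valid. Indeed, a set that meets $c\in T$ is pure exactly when it is contained in $c$.

**(F2)** If $c\in T$ is not a cluster of the proposed partition, then some valid request touches $c$. Indeed, either a proposed cluster meeting $c$ is impure, or $c$ is a union of two or more proposed clusters.

By (F2), a bound on $n(c)$ is a bound on the work needed to get $c$ displayed exactly. Every request touches some target cluster, so the total number of requests is at most $\sum_{c\in T}n(c)$.

## 3 A General Upper Bound for Each Cluster

The algorithm keeps a weight $w(c)\ge0$ for each concept, and we write $W$ for the total weight. It has parameters $a\in(0,1)$ and $\theta\ge0$, and we put $b=1-a$. For a nonempty set $B$, let $p(B)$ be the weight of the concepts that contain $B$. Let $q(B)$ be the weight of those that meet $B$ without containing it. The *score* of $B$ is
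$$\sigma(B)=\frac{p(B)}a-\frac{q(B)}b .$$
We first give the outer loop and then the procedure that builds a proposal.

**Algorithm Cluster-by-Voting**$(a,\theta,w_0)$**:**

1. Set $w=w_0$, and make each point of $S$ an *atom*.
2. Propose the partition returned by **Build-Proposal**, and stop if it is correct.
3. On a merge request with region $B$, divide the weight of each agreeing concept by $a$ and set the weight of each disagreeing concept to $0$. Replace the atoms inside $B$ by the single atom $B$.
4. On a split request, divide the weight of each agreeing concept by $b$ and set the weight of each disagreeing concept to $0$.
5. Leave the weights of untouched concepts unchanged, and return to Step 2.

**Algorithm Build-Proposal:**

1. Start from the partition into atoms.
2. While two current clusters $h,h'$ satisfy $\sigma(h\cup h')>-\theta$, replace them by their union.

For each cluster and concept we can record whether the concept contains, partly meets, or misses the cluster. A score then takes $O(N)$ operations, and only $O(m^2)$ pairs of clusters arise in one call.

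**Lemma 1.** *A merge request decreases $W$ by at least $b\theta$, and a split request increases $W$ by at most $a\theta$. The weight of a cluster $c\in T\cap C$ is divided by $a$ at each merge touching it, is divided by $b$ at each split touching it, and is otherwise unchanged.*

*Proof:* Let $B$ be the region of the request. For a merge, $B$ is the union of two proposed clusters. Since **Build-Proposal** stopped, $\sigma(B)\le-\theta$. The change in $W$ is
$$\frac{p(B)}a-p(B)-q(B)=b\,\sigma(B)\le-b\theta .$$
For a split, $B$ is impure. Atoms are pure, so $B$ was created in Step 2 of **Build-Proposal**, and $\sigma(B)>-\theta$. The change in $W$ is
$$\frac{q(B)}b-p(B)-q(B)=-a\,\sigma(B)<a\theta .$$
The claim about $c$ follows from (F1). □

**Theorem 1.** *Run **Cluster-by-Voting** with $a=1/2$, $\theta=0$ and $w_0\equiv1$. For every class $C$ and every target $T$, the algorithm eventually proposes $T$, and at all times*
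$$\sum_{c\in T\cap C}2^{n(c)}\le N. \tag{1}$$
*In particular, each target cluster in $C$ is touched by at most $\lfloor\lg N\rfloor$ requests.*

*Proof:* By Lemma 1, $W$ never increases, and each $c\in T\cap C$ has weight $w_0(c)2^{n(c)}$. So for any initial weights,
$$\sum_{c\in T\cap C}w_0(c)\,2^{n(c)}\le\sum_{c\in C}w_0(c), \tag{2}$$
which gives (1). For termination, each merge reduces the number of atoms. The region of a split has $p(B)>q(B)\ge0$, so each split permanently sets some positive weight to zero. Hence there are fewer than $m+N$ requests. □

The algorithm does not need to know $k$. Suppose the user cares about $j$ target clusters, all in $C$, and makes only requests touching them. By (1), convexity and (F2), all $j$ are displayed exactly after at most $j\lg(N/j)$ requests. Taking $j=k$ recovers the bound of [2].

### 3.1 Clusters outside the class and the extended model

Nonuniform initial weights give a guarantee for every cluster, at the price of exponential running time.

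**Corollary 1.** *For each $C$ there is one algorithm with the following guarantee for all targets and all $j,d\ge0$. If a target cluster $c$ differs in $d$ points from a union of $j$ concepts, or from the complement of such a union, then*
$$n(c)\le 3+j\big(1+\lceil\lg N\rceil\big)+d\big(1+\lceil\lg m\rceil\big).$$

*Proof:* Describe a set by one bit for complementation, then a list of concepts, and then a list of points whose membership is to be flipped. Precede each list entry by a $1$, and end each list with a $0$. These descriptions are prefix-free, have the stated lengths, and cover all subsets of $S$. Let $\ell(A)$ be the length of the shortest description of $A$. Run the algorithm of Theorem 1 on the class of all subsets, with $w_0(A)=2^{-\ell(A)}$. The total weight is at most $1$ by Kraft's inequality, so (2) gives $n(c)\le\ell(c)$. □

The default cluster of the extended model is the complement of a union of $k-1$ concepts. In that model we therefore get $O(k\log N)$ requests in total and $O(\log N)$ for each non-default cluster.

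### 3.2 Users who make mistakes

We now allow invalid requests. Fix $0<\varphi<1/2$.

**Algorithm Robust-Voting:**

- Start with all weights equal to $1$. Build each proposal with $a=1/2$ and $\theta=0$, always taking the atoms to be single points.
- After each request, multiply the weights of agreeing concepts by $2(1-\varphi)$ and those of disagreeing concepts by $2\varphi$.

**Theorem 2.** *Let $T$ be any target and let $c\in T\cap C$. Consider any moment in a run of **Robust-Voting** at which at most a $\varphi$ fraction of the requests touching $c$ have been invalid. Then $n(c)\le\lg N/(1-H(\varphi))$. No assumption is made about requests that do not touch $c$.*

*Proof:* For every request, the agreeing weight is at most the disagreeing weight. For a merge, this is the stopping condition $p(B)\le q(B)$. For a split of a cluster with at least two points, we have $p(B)>q(B)$ by construction. For a split of a single point, $q(B)=0$.

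The two multipliers are $1+\eta$ and $1-\eta$, where $\eta=1-2\varphi$, so $W$ never increases. Let $f\le\varphi\, n(c)$ be the number of invalid requests touching $c$. By (F1),
$$N\ge w(c)=2^{n(c)}(1-\varphi)^{n(c)-f}\varphi^{f}\ge2^{(1-H(\varphi))\,n(c)}. \qquad\square$$

## 4 A Smaller Total in the Standard Model

A valid merge touches one target cluster, while a valid split touches at least two. When all target clusters belong to $C$, a split therefore raises at least two of the weights we care about. We exploit this by choosing $\theta>0$, which makes the algorithm more willing to unite clusters, and by making the two updates unequal.

**Theorem 3.** *In the standard model, **Cluster-by-Voting** with $a=0.55$, $\theta=1$ and $w_0\equiv k/N$ finds the target after at most*
$$\frac{k\ln(N/k)}{1.047}\le0.663\,k\lg(N/k)$$
*requests. Moreover, each target cluster is touched by at most $1.16\lg\big(N(1+\ln N)\big)$ of them.*

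*Proof:* Suppose that $r$ merges and $s$ splits have occurred. By Lemma 1, $W\le k+as-br$. Each merge divides the weight of one target cluster by $a$, and each split divides the weights of at least two by $b$. Using $\ln x\le x-1$, we get
$$k\ln\frac kN+r\ln\frac1a+2s\ln\frac1b\;\le\;\sum_{c\in T}\ln w(c)\;\le\;W-k\;\le\;as-br .$$
Rearranging,
$$r\Big(\ln\frac1a+b\Big)+s\Big(2\ln\frac1b-a\Big)\le k\ln\frac Nk .$$
For $a=0.55$ and $b=0.45$, the two coefficients are $1.0478\ldots$ and $1.04701\ldots$. This proves the first claim.

It follows that $W\le k+as\le k(1+\ln N)$ throughout. Since $b<a$, each $c\in T$ has $w(c)\ge(k/N)a^{-n(c)}$. Hence $a^{-n(c)}\le N(1+\ln N)$, and the second claim follows from $1/\lg(1/a)<1.16$. □

If $k$ is unknown, we take $w_0\equiv1/N$. The inequality $W\le k+as-br$ still holds, and the same calculation bounds the total by $0.663\,k\lg N$.

## 5 Lower Bounds

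Both results in this section use the following strategy for the user, which allows it to carve out one cluster while ignoring the rest of the target. It is in the spirit of the two-cluster lower bound of [3, Theorem 9], but loses no constant factor.

**Lemma 2.** *Let $x_0\in S$ and $U\subseteq S\setminus\{x_0\}$. The user can answer any $|U|$ consecutive proposals with requests, and then name a set $A$ with $x_0\in A\subseteq U\cup\{x_0\}$ that is touched by, and agrees with, all of these requests.*

*Proof:* The user maintains an affine subspace $Z\subseteq\mathbb F_2^S$ of possible indicator vectors for $A$. Initially $Z$ consists of the vectors that equal $1$ at $x_0$ and vanish outside $U\cup\{x_0\}$, so $\dim Z=|U|$. Suppose $\dim Z\ge1$, and consider a proposal.

If some proposed cluster $h$ has points $x,y$ with $z(x)\ne z(y)$ for some $z\in Z$, the user requests split$(h)$ and imposes $z(x)+z(y)=1$. Every remaining set meets $h$ without containing it.

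Otherwise, every $z\in Z$ is constant on every proposed cluster. Choose a point $y$ whose coordinate is not constant on $Z$. The clusters $h\ni y$ and $h'\ni x_0$ are then distinct. The user requests merge$(h,h')$ and imposes $z(y)=1$. Every remaining set contains $h\cup h'$.

In both cases $Z$ stays nonempty and its dimension drops by at most one. So the user can continue for $|U|$ rounds and then name any member of $Z$. □

We call $x_0$ the *anchor*. We first apply the lemma to the easier question of whether Theorem 1 is tight.

**Theorem 4.** *For all $k\ge2$ and $d\ge1$ there is a class of size $N=(k-1)2^d$ with the following property. In the extended model, every algorithm can be forced to receive at least $(k-1)d$ requests, with $n(c)\ge d$ for each of the $k-1$ target clusters in $C$.*

*Proof:* Let $S$ consist of $k-1$ disjoint blocks and one extra point. Each block has an anchor and $d$ further points. The concepts are the subsets of a block that contain its anchor. The user applies Lemma 2 to the blocks in turn. The target consists of the $k-1$ named sets and the remainder of $S$. All requests are valid by (F1). □

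Thus (1) is tight for every $k$. Taking $k=2$, and padding with unused points and concepts, shows that $\lfloor\lg N\rfloor$ is optimal for every $N$. The theorem also shows that the saving in Theorem 3 is impossible in the extended model.

We now turn to the total in the standard model. Independent two-cluster instances give only about $\frac12k\lg(N/k)$, because two concepts must each record every answer. To do better, we offer each point to a sequence of anchors until one of them takes it. A rejected point then yields further requests, while the later anchors receive sparse sets, which are cheap to describe.

**Theorem 5.** *Let $N=N(k)$ satisfy $\ln k=o(\ln N)$ and $\ln N=o(k)$. For all sufficiently large $k$, there is a class $C$ of size at most $N$ on which every algorithm can be forced to receive at least $0.619\,k\lg N$ requests. The target has exactly $k$ clusters, all in $C$.*

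*Proof:* We first fix the constants. Let $\rho=0.3265$ and $\lambda=\ln(1/\rho)=1.11932\ldots$. For $1\le i\le8$, put $d_i=\min(i,7)$ and $u_i=3.65\,\rho^{d_i}$. Rounding each factor upward,
$$\prod_{i=1}^8(1+u_i)\le2.1918\cdot1.3891\cdot1.1271\cdot1.0415\cdot1.0136\cdot1.0045\cdot1.0015^2<3.65. \tag{3}$$
Let $\varepsilon=10^{-4}$, and set
$$L=(1-\varepsilon)\ln N,\qquad Q_0=\frac{(1-\varepsilon)kL}{\lambda},\qquad M=\big\lceil\sqrt{L\ln k}\,\big\rceil,\qquad g=\lceil Q_0/M\rceil,\qquad\gamma=\ln(9g).$$
Since $(\ln2)/\lambda>0.6192$, we have $Q_0\ge0.619\,k\lg N$. As $k\to\infty$, we also have $\gamma=O(\ln k)=o(M)$ and $M=o(L)$.

*The class.* The set $S$ consists of $g$ disjoint blocks and $k$ spare points arranged in a line. Each block has seven anchors and $M$ free points. We define *pieces*, each of which is a labelled subset of one block and has a cost.

- For $1\le i\le8$ and each set $A$ of free points of the block, there is a piece of level $i$. It consists of $A$, together with the $i$th anchor if $i\le7$. Its cost is $\gamma+M\ln(1+u_i)-|A|\ln u_i$.
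- The whole block is a piece of cost $\gamma$.

Since $\sum_Au_i^{|A|}=(1+u_i)^M$, the sum of $e^{-\mathrm{cost}(P)}$ over all pieces $P$ is $9ge^{-\gamma}=1$. In particular, costs are positive. Let $\Delta=O(M)$ be the largest cost.

The class $C$ contains every union of a collection of pieces of total cost at most $L+\Delta$. It also contains every interval of spare points. The number of such collections is at most
$$e^{L+\Delta}\prod_P\big(1+e^{-\mathrm{cost}(P)}\big)\le e^{L+\Delta+1}.$$
So $|C|\le e^{L+\Delta+1}+k^2\le N$ for large $k$.

*The requests.* The user processes the blocks one at a time. Let $U_1$ be the set of free points of the current block. For $i=1,\dots,7$, the user applies Lemma 2 to $U_i$ and the $i$th anchor. Let $A_i$ be the set of free points in the named set, and put $U_{i+1}=U_i\setminus A_i$. Finally let $A_8=U_8$. This partitions the block into one piece of each level, the last of which may be empty.

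The number of requests spent on the block is
$$R=\sum_{i=1}^7|U_i|=\sum_{i=1}^8d_i|A_i|,$$
which lies between $M$ and $7M$. By (3) and $\sum_i|A_i|=M$, the eight pieces have total cost
$$8\gamma+M\ln\prod_{i=1}^8(1+u_i)-M\ln3.65+\lambda R\;\le\;8\gamma+\lambda R .$$

The user stops after the first block at which the total number $Q$ of requests reaches $Q_0$. There are enough blocks because $gM\ge Q_0$, and we have $Q\le Q_0+7M$. Take each unprocessed block as a single piece, and discard empty pieces. The chosen pieces partition the non-spare points, and their total cost is at most
$$\lambda Q+8g\gamma=(1-\varepsilon+o(1))\,kL. \tag{4}$$

*The target.* By Lemma 2, the region of each merge lies inside one chosen piece. The region of each split has a point in some chosen piece and a point outside that piece. Fix one such pair of points for each split. Say that two chosen pieces *conflict* if one of these pairs has a point in each of them. There are at most $Q$ conflicting pairs of pieces.

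We pack the chosen pieces into bins. Each piece in turn goes into the first bin that currently has cost at most $L$ and holds no piece in conflict with it. If there is no such bin, we open a new one. Every bin ends with cost at most $L+\Delta$, so its union belongs to $C$.

By (4), at most $(1-\varepsilon+o(1))k$ bins end with cost above $L$. Let $t$ be the number of other bins, and consider any two of them. The piece that opened the later bin was refused by the earlier one, although the earlier one had cost at most $L$. So there is a conflict between these two bins. Hence $\binom t2\le Q$, and $t=O(\sqrt{kL})=o(k)$. For large $k$, the number $k'$ of bins is therefore less than $k$.

Let the target consist of the unions of the $k'$ bins, together with a partition of the spare points into $k-k'$ intervals. It has exactly $k$ clusters, all in $C$. Every merge region is pure, and every split region contains two points in different target clusters. So all $Q\ge Q_0$ requests were valid. □

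## 6 Relation to the Halving Algorithm

One may ask whether halving already satisfies a bound like that of Theorem 1. It does not. In the standard model, the *version space* is the set of partitions into $k$ members of $C$ for which all past requests are valid. Call an algorithm *halving* if it proposes partitions on which every possible request is valid for at most half of the version space. This is the property used in [2].

**Theorem 6.** *Let $k=3g+1$, where $g\ge1$, and let $d\ge1$. There are a class of size $N=(k-1)(2^d+1)+2$ and a target in the standard model on which every halving algorithm can be forced to receive $gd-1$ requests touching a single cluster. For $d\ge\lg k$, this is $\Omega(k\log N)$.*

*Proof:* Let $S$ consist of $g$ blocks, each with three anchors and $d$ free points, and a set $D$ of $k-1$ spare points. The class contains each set made of one anchor and any free points of its block. It also contains $D$, the singletons of $D$, and $c=S\setminus D$.

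The target consists of $c$ and the singletons of $D$. The other partitions into $k$ concepts keep $D$ whole and assign each free point to one of the three anchors of its block. We call these partitions *decoys*.

The user maintains the following invariant. Some free points have been fixed to the first anchor of their block, and $j$ are unfixed. The version space consists of the target and the $3^j$ decoys that respect the fixed points. Initially $j=gd$.

Suppose $j\ge2$. A cluster containing an unfixed point and any other point is impure in at least $2\cdot3^{j-1}>(3^j+1)/2$ decoys. A halving algorithm therefore displays every unfixed point as a singleton. Choose such a point $y$, and let $h$ be the displayed cluster containing the first anchor of its block.

Since $h$ has no unfixed points, it is pure in all the remaining decoys or in none. The halving property excludes the second case. Thus $h$ has no spare points, and $h\subseteq c$. The request merge$(\{y\},h)$ is valid for the target and touches $c$. It fixes $y$ and restores the invariant with $j-1$. The user can repeat this until $j=1$. □

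On the same instance, the algorithm of Theorem 1 receives at most $\lg N$ requests touching $c$.

## 7 Conclusions

The general theorem of split and merge clustering holds for each cluster separately. A target cluster in $C$ costs at most $\lfloor\lg|C|\rfloor$ requests, with no assumption on the rest of the target, and this is exactly optimal. When every cluster is in $C$, the best constant in a general bound of the form $\text{const}\cdot k\lg(|C|/k)$ lies between $0.619$ and $0.663$.

Several questions remain. First, we have not determined this constant exactly. Second, our lower bounds concern deterministic algorithms, and randomization may lower the constants. Finally, our proposals may contain many clusters. By [3, Theorem 8] this cannot be avoided in general, and it would be interesting to know for which classes the bound for each cluster can be met with small proposals.
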